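# The Price of Observing Only One's Parents in Graph-based MDPs with Noisy Binary Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph-based Markov decision process (GMDP), each agent acts on its own state and those of its parents. We ask how much reward this restriction costs in the synchronization model of Linzner and Koeppl, where two-state agents flip at random and can tilt their flip rates by a common amount $\delta$. We measure the long-run average reward above random guessing, and assume that agents sharing a reward term observe each other. For pairwise rewards, a majority rule with constant biases earns at least $1/25$ of the centralized optimum, on every graph, for all couplings and all $\delta$. We also approximate the optimum, with a quantitative error bound, by the mean-field objective plus a term for the value of feedback. On $d$-regular graphs with unit couplings and a vanishing density of four-cycles, this shows that biased majority is asymptotically optimal, and that the optimal value has a transition at $\delta^2d=\pi/8$. For rewards on triples of agents, no factor independent of $\delta$ exists.

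## 1 Introduction

Keeping many noisy units in agreement is a basic task in sensor networks, swarms and models of opinion formation. A central controller could base each action on the state of the whole system, but an individual unit usually sees only its neighbours. GMDPs (Sabbadin, Peyrard, and Forsell 2012) build this limitation into the model.

Linzner and Koeppl (2020) plan in continuous-time GMDPs by variational perturbation theory (VPT). In their synchronization task, the agents have independent transition models and interact only through an Ising reward and their policies. They report that other planners can come close to random guessing when rewards are non-local. This raises a question about the model itself. *Of the gain over random guessing that a central controller can achieve, how much is available to agents that observe only their parents?*

The closest results we know are of two kinds. The first rests on decay of correlations, which gives additive guarantees that improve with a truncation radius (Gamarnik, Goldberg, and Weber 2014; Qu et al. 2020; Chakraborty et al. 2026). For average reward, these results need a bound on the interaction strength. The second kind compares full information with policies that use only an agent's own state. Jackson and Lacker (2023) bound this gap for diffusions with convex costs, and show that it vanishes per agent for normalized interactions on regular graphs of growing degree. Neither kind answers our question: when noise is strong, the entire gain over random guessing is small, and own-state policies can miss almost all of it.

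We answer the question for the long-run average reward in this model, with arbitrary control strength $\delta$ and mutual observation between reward partners.

1. For all pairwise rewards, a biased majority rule is within a factor $25$ of the centralized optimum (Theorem 1). We assume no bound on degrees, no convexity and no weak coupling.
2. For pairwise rewards, a static variational problem gives the optimum up to an error governed by $\delta$ and the fourth spectral moment of the couplings (Theorem 2). For synchronization on regular graphs with few four-cycles, the factor $25$ becomes $1+o(1)$ (Corollary 1).
3. For rewards on triples, the loss can be a factor of order at least $1/(\delta\sqrt{\ln(1/\delta)})$ (Theorem 3).

Several ingredients come from elsewhere. Unbiased majority dynamics is the majority-vote model (de Oliveira 1992). Threshold rules are known to gain order $d^{-1/2}$ per edge in static cut problems on triangle-free graphs (Shearer 1992; Hirvonen et al. 2017). Our proofs use a coupling in the style of Marton (1996), the control of mean-field errors by covering numbers and Gaussian width (Basak and Mukherjee 2017; Eldan 2018), and the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

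Section 2 fixes the model. Sections 3 to 5 contain the three results, and Section 6 works out examples. The longer derivations are in the appendices.

## 2 Background

**The Synchronization GMDP.** There are $N$ agents with states $x_n\in\{-1,1\}$ and actions $a_n\in\{-1,1\}$. Agent $n$ flips at rate
$$w_n=\tfrac12(1-\delta a_nx_n),\qquad 0<\delta<1 .$$
Linzner and Koeppl use the rates $0.9$ and $0.1$, which is $\delta=0.8$. A randomized stationary policy affects the rates only through its mean action, so we identify it with a map $a:\{-1,1\}^N\to[-1,1]^N$.

Except in Section 5, the reward is
$$R(x)=\tfrac12x^\top Jx+g^\top x,$$
where $J$ is symmetric with zero diagonal. We use the same formula for $x\in\mathbb R^N$. The parents of $n$ are the agents $k$ with $J_{nk}\neq0$. The letter $C$ denotes universal constants, which may change between occurrences.

**Definition 1.** The *value* $V(a)$ is the mean of $R$ under the unique stationary law of policy $a$. We write $V^*$ for the supremum over all policies. We write $V_{\rm loc}$ for the supremum over *local* policies, in which $a_n$ depends only on the states of $n$ and its parents.

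Random guessing, $a=0$, has value zero. By the average-reward optimality equation for finite irreducible MDPs (Puterman 2005), no history-dependent policy has long-run average reward above $V^*$.

**The Mean-field Value.** If each agent uses only its own state, the stationary states are independent, with means in $[-\delta,\delta]$. Constant actions attain all such means, so the best own-state value is
$$V_{\rm MF}=\max_{m\in[-1,1]^N}R(\delta m).$$
VPT evaluates a given policy by averaging the reward over a product of marginals. In the long run, their means also lie in $[-\delta,\delta]$, so this evaluation credits no policy with more than $V_{\rm MF}$.

Replacing $m$ by $-m$ changes only the sign of the linear term. Hence
$$R(t\delta m)\le t^2\left(\tfrac{\delta^2}2m^\top Jm+\delta|g^\top m|\right)\le t^2V_{\rm MF}\qquad(t\ge1,\ m\in[-1,1]^N).\tag{1}$$

**Clocks and Marks.** Give each agent a Poisson clock of rate one, and each ring an independent mark $U$, uniform on $[-1,1]$. At a ring, set
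$$x_n\leftarrow\operatorname{sign}\big(U+\delta a_n(x)\big).\tag{2}$$
This realizes the rates $w_n$. If $|U|>\delta$, the outcome is $\operatorname{sign}U$ under every policy.

## 3 A Constant Factor for Pairwise Rewards

**Biased Majority.** Write $h(y)=Jy+2g$.

**Proposition 1.** *For every policy $a$ and every $m\in[-1,1]^N$, in stationarity,*
$$V(a)=R(\delta m)+\tfrac\delta2\,\mathsf E\big[(a(x)-m)^\top h(x+\delta m)\big].\tag{3}$$

*Proof.* The generator maps $x_n$ to $-x_n+\delta a_n$. For $n\ne k$, it maps $x_nx_k$ to $-2x_nx_k+\delta(a_nx_k+a_kx_n)$. Both have stationary mean zero. Thus $\mathsf Ex=\delta\,\mathsf Ea$ and $V(a)=\frac\delta2\mathsf E[a^\top h(x)]$. Expanding the right side of (3) gives this expression plus $\frac\delta2m^\top J(\delta\,\mathsf Ea-\mathsf Ex)$, which vanishes. ∎

**Definition 2.** The *biased majority rule* with bias $m\in[-1,1]^N$ is
$$a^m_n(x)=\operatorname{sign}\Big(\sum_kJ_{nk}(x_k+\delta m_k)+2g_n\Big),\qquad\operatorname{sign}0=0 .$$

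This rule is local, and it makes the integrand in (3) nonnegative. Therefore
$$V(a^m)\ge R(\delta m),\qquad V(a^0)=\tfrac\delta2\,\mathsf E\|h(x)\|_1.\tag{4}$$

**Comparing Two Policies.** The expectation in (4) is under the majority dynamics, which can make $h(x)$ much smaller than it is under random guessing. We therefore compare the majority dynamics directly with the optimal one.

**Proposition 2.** *The stationary laws of any two policies have a coupling $(x,x')$ such that, for every $n$,*
$$\mathsf P(x_n\ne x_n'\mid x)\le2\delta\qquad\text{and}\qquad\mathsf P(x_n\ne x_n'\mid x')\le2\delta .$$

*Proof.* Run both policies with the same clocks and marks. The pair is a finite Markov chain, which we start in a stationary law.

Condition on the initial pair, the ring times in $[0,t]$, and the path of $x$. The path determines the action $a_n$ and the outcome $s$ at each ring. The marks therefore remain independent, each uniform on $\{U:\operatorname{sign}(U+\delta a_n)=s\}$. The fraction of this interval that lies in $[-\delta,\delta]$ is
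$$\frac{\delta(1+sa_n)}{1+\delta sa_n}\le\frac{2\delta}{1+\delta}.$$
If the clock of $n$ has rung, the two copies can disagree at $n$ only if its last mark lies in $[-\delta,\delta]$. So for every configuration $z$,
$$\mathsf P\big(x_n(t)\ne x_n'(t),\ x(t)=z\big)\le2\delta\,\mathsf P(x(t)=z)+e^{-t}.$$
The probabilities do not depend on $t$, so we may let $t\to\infty$. The second bound follows by symmetry. ∎

**Theorem 1 (Bounded price of locality).** *For all $N$, $J$, $g$ and $\delta$,*
$$V^*\le9\,V(a^0)+16\,V_{\rm MF}.$$
*In particular, $V_{\rm loc}\ge\max_mV(a^m)\ge V^*/25$.*

*Proof.* Couple the stationary state $x^*$ of an optimal policy with the stationary state $x$ of $a^0$, as in Proposition 2. Put
$$y=\mathsf E[x\mid x^*],\qquad u=x^*-y,\qquad v=\mathsf E[x^*\mid x]-x .$$
Then $\|u\|_\infty,\|v\|_\infty\le4\delta$. Expanding both sides shows that
$$2R(x^*)=(x^*+u)^\top h(y)+2R(-u).$$
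By (1), $R(-u)\le16V_{\rm MF}$. Since $h$ is affine, $h(y)=\mathsf E[h(x)\mid x^*]$. Consequently
$$\mathsf E[(x^*+u)^\top h(y)]=\mathsf E[(x^*+u)^\top h(x)]=\mathsf E[x^\top h(x)]+\mathsf E[(u+v)^\top h(x)].$$
The first term on the right is $2V(a^0)$. The second is at most $8\delta\,\mathsf E\|h(x)\|_1$, which equals $16V(a^0)$ by (4). This proves the first claim. The second follows from (4), with $m$ attaining $V_{\rm MF}$. ∎

*Remark.* Inequality (1) alone gives $V^*\le\delta^{-2}V_{\rm MF}$, which is a better factor when $\delta>1/5$. The point of Theorem 1 is that the factor stays bounded as $\delta\to0$, whatever the degrees.

*Remark.* If $R(\delta m)\ge V_{\rm MF}/\alpha$, the better of $a^0$ and $a^m$ is within a factor $9+16\alpha$ of $V^*$. For $g=0$ and arbitrary couplings on a bipartite graph, such as a grid, an $m$ with constant $\alpha$ can be found in polynomial time (Alon and Naor 2006).

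## 4 A Variational Formula for the Optimal Value

**The Feedback Term.** Let $\xi$ be uniform on $\{-1,1\}^N$. For $b\in\mathbb R$ and $m\in[-1,1]$, define
$$\psi_n(b)=\mathsf E|(J\xi)_n+b|,\qquad I_n(m)=\inf_b\{\psi_n(b)-mb\}.$$
The function $\psi_n$ is convex, piecewise linear, and equal to $|b|$ for large $|b|$. Hence $I_n$ is continuous and concave, and
$$\psi_n(b)=\max_{|m|\le1}\{I_n(m)+mb\}.\tag{5}$$
One can read $I_n(m)$ as the largest covariance that an action with mean $m$ can have with the random field $(J\xi)_n$. It is largest at $m=0$ and vanishes at $m=\pm1$: an agent committed to one state cannot follow its parents.

We add this term to the mean-field objective:
$$\mathcal F(m)=R(\delta m)+\frac\delta2\sum_nI_n(m_n),\qquad m\in[-1,1]^N .$$
For $J\ne0$, set
$$\sigma^2=\frac{\operatorname{tr}J^2}{N},\qquad\kappa=\frac{\operatorname{tr}J^4}{N\sigma^4}\ge1,\qquad\eta=(\delta^2\kappa)^{1/6}.$$

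**Theorem 2 (Variational formula).** *For all $J\neq0$, $g$, $\delta$ and $m\in[-1,1]^N$,*
$$V(a^m)\ge\mathcal F(m)-C\eta\,\delta N\sigma,\qquad V^*\le\max\mathcal F+C\eta\,\delta N\sigma .$$

*Proof.* Appendix A shows that $\|J\xi+b\|_1$ is close to its mean, simultaneously for all shifts $b$ that a controller can produce. Appendix B combines this with (3) to give the first bound, and with a minimax argument to give the second. ∎

By Khintchine's inequality, $I_n(0)$ is at least a constant times the Euclidean norm of row $n$ of $J$. When these norms are comparable, the error is therefore a fraction $O(\eta)$ of $\max\mathcal F$. The first bound holds for every $m$, so an approximate maximizer also comes with a guarantee.

**Regular Graphs.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$I(m)=2\varphi\Big(\Phi^{-1}\big(\tfrac{1+m}2\big)\Big),\qquad f(\theta)=\max_{|m|\le1}\{\theta m^2+I(m)\}.$$
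The function $I$ is a rescaled Gaussian isoperimetric profile.

For the adjacency matrix $J$ of a $d$-regular graph, let $\varepsilon=\operatorname{tr}(J^4)/(Nd^3)\in[1/d,1]$. This is the probability that a three-step random walk ends next to its starting point. It tends to zero exactly when $d\to\infty$ and there are $o(Nd^3)$ four-cycles.

**Corollary 1.** *Let $J$ be the adjacency matrix of a $d$-regular graph, $g=0$ and $\theta=\delta\sqrt d$. Let $m_\theta$ be the largest solution of $m=2\Phi(2\theta m)-1$. Then both $V^*$ and the value of the local rule*
$$a_n(x)=\operatorname{sign}\Big(\sum_{k\in{\rm pa}(n)}x_k+\delta d\,m_\theta\Big)$$
*equal $\frac12N\theta f(\theta)\,\big(1+O(\varepsilon^{1/6})\big)$, uniformly in $\delta$.*

*If $\theta^2\le\pi/8$, then $m_\theta=0$ and $f(\theta)=\sqrt{2/\pi}$. If $\theta^2>\pi/8$, then $m_\theta>0$ and $f(\theta)>\sqrt{2/\pi}$.*

*Proof.* For a standard normal $Z$, we have $\mathsf E|Z+b|=2\varphi(b)+b(2\Phi(b)-1)$. Thus $I(m)=\inf_b\{\mathsf E|Z+b|-mb\}$. By the Berry–Esseen theorem in Wasserstein distance, a sum of $d$ independent signs is within distance $C$ of $\sqrt d\,Z$. Hence $|I_n-\sqrt d\,I|\le C$.

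Next, $m^\top Jm\le d\sum_nm_n^2$, with equality for constant vectors. It follows that
$$\max\mathcal F=\tfrac12N\theta\big(f(\theta)+O(d^{-1/2})\big),$$
and a constant vector whose entries maximize $\theta m^2+I(m)$ attains this up to the same error.

The error in Theorem 2 is $CN\theta\cdot\theta^{1/3}\varepsilon^{1/6}$. Since $f(\theta)\ge\max(\theta,\sqrt{2/\pi})$ and $d^{-1/2}\le\varepsilon^{1/6}$, both relative errors are $O(\varepsilon^{1/6})$.

Finally, the derivative of the even function $\theta m^2+I(m)$ has the sign of $2\Phi(2\theta m)-1-m$. The latter is strictly concave on $[0,1]$, zero at $0$ and negative at $1$. Its slope at $0$ is $\theta\sqrt{8/\pi}-1$. So $m_\theta$ is the unique nonnegative maximizer, and it is positive exactly when $\theta^2>\pi/8$. ∎

## 5 Rewards on Triples

We keep the transition model and let $R$ be a sum of products of three distinct states. Two agents are parents of each other whenever they occur in a common term. Random guessing still has value zero.

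**Theorem 3 (Unbounded price for triples).** *For every $\delta\le1/e$, there is such a reward on finitely many agents with $V^*>0$ and*
$$V_{\rm loc}\le C\delta\sqrt{\ln(1/\delta)}\;V^* .$$

*Proof.* We use a set of *signal* agents whose states determine the signs of the couplings among a much larger set of *workers*. For every state of the signals, some worker configuration satisfies all couplings. A central controller steers towards it and earns order $\delta^2$ per term. Within a large ball, however, the couplings are nearly independent after a suitable conditioning, even if the signals use their actions to communicate. This limits local policies to $O(\delta^3\sqrt{\ln(1/\delta)})$ per term. Appendix C gives the construction and proves both bounds. ∎

## 6 Examples

**Synchronization on Grids.** Linzner and Koeppl reward anti-alignment on a grid. On a bipartite graph, relabelling the states on one side turns this into alignment. For hypercubes, and for tori of even side length at least six, counting closed walks gives $\varepsilon\le3/d$. Corollary 1 therefore solves the task asymptotically as the dimension grows.

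Here $V_{\rm MF}=N\theta^2/2$. Below the transition, the ratio $V_{\rm MF}/V^*$ is asymptotic to $\theta\sqrt{\pi/2}$. For small $\theta$, an evaluation based on product marginals thus accounts for a vanishing part of the attainable reward, while plain majority collects almost all of it.

**Gaussian Couplings.** Take $g=0$ and independent couplings $J_{nk}\sim\mathcal N(0,1/N)$ for $n<k$. As $N\to\infty$, we have $\sigma\to1$, $\kappa\to2$, $\|J\|_{\rm op}\to2$ and $N^{-1}\sum_nI_n(0)\to\sqrt{2/\pi}$ in probability. By Theorem 2, both $V^*$ and $V(a^0)$ equal
$$\frac{N\delta}{\sqrt{2\pi}}\big(1+O(\delta^{1/3})+o(1)\big),$$
whereas $V_{\rm MF}=O(N\delta^2)$.

**Many Four-cycles.** Let $g=0$ and $J_{nk}=-1$ for all $n\ne k$. Then $R\le N/2$ and $\kappa\sim N$, while $\mathcal F(0)\sim\frac N2\sqrt{2\delta^2N/\pi}$. If $\delta^2N$ tends to a constant above $\pi/2$, the formula overshoots by a constant factor. Small $\delta$ alone is therefore not enough in Theorem 2.

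**One-way Observation.** Take a star with unit couplings, $g=0$, centre $0$ and $d$ leaves. By (4), $V^*\ge\delta d/2$. Now suppose that the leaves observe only themselves, so that they are independent. Then $\mathsf E[a_0\sum_kx_k]$ and $\mathsf E[x_0\sum_ka_k]$, with sums over the leaves, are each at most $\delta d+\sqrt d$. By (3), the value is at most $\delta^2d+\delta\sqrt d$. So Theorem 1 needs mutual observation.

## 7 Conclusion

For noisy binary agents with pairwise rewards, observing one's reward partners secures a constant share of the centralized gain over random guessing. For synchronization on regular graphs with a vanishing density of four-cycles, it secures asymptotically all of it. Neither the constant $25$ nor the exponent $1/6$ has been optimized, but the restriction to pairs is necessary. We have not treated discounted values, unequal clock rates or larger local state spaces.

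## Appendix A – A Uniform Deviation Bound

Define
$$\mathcal B=2g+2\delta J[-1,1]^N,\qquad\Psi(b)=\sum_n\psi_n(b_n),\qquad\Delta_\pm(\xi)=\sup_{b\in\mathcal B}\pm\big(\|J\xi+b\|_1-\Psi(b)\big).$$
We prove that
$$\mathsf E\Delta_\pm\le C\eta N\sigma.\tag{6}$$
We use two standard facts (Vershynin 2018, Chapters 7 and 5).

- *Sudakov's inequality.* For $s>0$, a bounded set $T\subset\mathbb R^N$ has a Euclidean $s$-net $\mathcal N$ with $\sqrt{\ln|\mathcal N|}\le Cs^{-1}\,\mathsf E\sup_{t\in T}\gamma^\top t$, where $\gamma$ is a standard Gaussian vector.
- *Talagrand's inequality.* If $\phi$ is convex and $\ell$-Lipschitz in the Euclidean norm, then $\mathsf Ee^{\lambda(\phi(\xi)-\mathsf E\phi(\xi))}\le e^{C\lambda^2\ell^2}$ for all real $\lambda$.

Rescale $J$ and $g$ so that $\sigma=1$, and put $\Lambda=\sqrt\kappa/\eta$. Split $J=J'+J''$ spectrally, where $J'$ keeps the eigenvalues of modulus at most $\Lambda$. Then
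$$\operatorname{tr}(J''^2)\le\Lambda^{-2}\operatorname{tr}J^4=N\eta^2,\qquad\text{so}\qquad\mathsf E\|J''\xi\|_1\le\eta N .$$

We have $\mathsf E\sup_{b\in\mathcal B}\gamma^\top b=2\delta\,\mathsf E\|J\gamma\|_1\le2\delta N$. So $\mathcal B$ has an $\eta\sqrt N$-net $\mathcal N$ with $\sqrt{\ln|\mathcal N|}\le C\delta\sqrt N/\eta$. Every point of $\mathcal B$ is within $\ell_1$-distance $\eta N$ of this net.

Let $\phi_b(\xi)=\|J'\xi+b\|_1$, which is convex and $\Lambda\sqrt N$-Lipschitz. Replace $J\xi$ by $J'\xi$ and $\mathcal B$ by $\mathcal N$, and apply the maximal inequality for sub-Gaussian variables:
$$\mathsf E\Delta_\pm\le4\eta N+\mathsf E\max_{b\in\mathcal N}\pm(\phi_b-\mathsf E\phi_b)\le4\eta N+C\Lambda\sqrt N\cdot\frac{\delta\sqrt N}\eta .$$
Since $\Lambda\delta/\eta=\delta\sqrt\kappa/\eta^2=\eta$, this proves (6).

## Appendix B – Proof of the Variational Formula

**Separating Noise and Control.** Fix a policy $a$. Run it and the zero policy with common clocks and marks, stationary on the whole time axis. Call their states $x(t)$ and $\xi(t)$, so that $\xi(t)$ is uniform. Define
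$$\bar a(t)=\int_0^\infty e^{-s}a(x(t-s))\,\mathrm ds\in[-1,1]^N,\qquad r=x-\xi-\delta\bar a .$$
Since $\frac{\mathrm d}{\mathrm dt}\bar a=a-\bar a$, the drift of $r_n$ is $-r_n$. Distinct coordinates never jump together, so the drift of $r_nr_k$ is $-2r_nr_k$ for $n\ne k$. Stationarity gives $\mathsf E[r_nr_k]=0$.

By (2), $\mathsf P(x_n\ne\xi_n)\le\delta$, and hence $\mathsf Er_n^2\le(2\sqrt\delta+\delta)^2\le9\delta$. Therefore
$$\mathsf E\|Jr\|_1\le3\sqrt\delta\,N\sigma\le3\eta N\sigma.\tag{7}$$
Applying stationarity to $\bar a$ and to $\bar a^\top J\bar a$ gives
$$\mathsf Ea=\mathsf E\bar a,\qquad\mathsf E[a^\top J\bar a]=\mathsf E[\bar a^\top J\bar a].\tag{8}$$

**Lower Bound.** Let $a=a^m$. Then $h(x+\delta m)=J\xi+b+Jr$, where $b=2g+\delta J(\bar a+m)$ lies in $\mathcal B$. By the definition of $a^m$,
$$\begin{aligned}(a-m)^\top h(x+\delta m)&\ge\|J\xi+b\|_1-m^\top b-m^\top J\xi-2\|Jr\|_1\\&\ge\sum_nI_n(m_n)-\Delta_-(\xi)-m^\top J\xi-2\|Jr\|_1 .\end{aligned}$$
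Take expectations and use $\mathsf E\xi=0$, (3), (6) and (7). This gives the first bound of Theorem 2.

**Upper Bound.** Let $a$ be arbitrary. Define the concave function
$$G(v)=\min_{b\in\mathcal B}\{\Psi(b)-v^\top b\},\qquad v\in[-1,1]^N .$$
For every $b\in\mathcal B$ we have $a^\top J\xi\le\|J\xi+b\|_1-a^\top b$. Hence $a^\top J\xi\le G(a)+\Delta_+(\xi)$. Jensen's inequality and stationarity give $\mathsf EG(a)\le\mathsf EG(\bar a)$.

Now use (3) with $m=0$, and then (6) to (8):
$$\begin{aligned}\tfrac2\delta V(a)&=\mathsf E\big[a^\top J\xi+\delta a^\top J\bar a+2g^\top a+a^\top Jr\big]\\&\le\mathsf E\big[G(\bar a)+\delta\bar a^\top J\bar a+2g^\top\bar a\big]+C\eta N\sigma .\end{aligned}\tag{9}$$
By (5) and the minimax theorem,
$$G(v)=\max_{m\in[-1,1]^N}\Big\{\sum_nI_n(m_n)+2g^\top(m-v)-2\delta\|J(m-v)\|_1\Big\}.$$
For $v,m\in[-1,1]^N$ we also have
$$v^\top Jv-m^\top Jm=(v+m)^\top J(v-m)\le2\|J(m-v)\|_1 .$$
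Together these give $G(v)+\delta v^\top Jv+2g^\top v\le\frac2\delta\max\mathcal F$. Taking $v=\bar a$ in (9) completes the proof.

## Appendix C – Proof for Rewards on Triples

**Construction.** Put $L=\ln(1/\delta)$ and $d=\lceil\delta^{-6}\rceil$. Choose an integer $\rho$ with $(dL)^\rho/\rho!\le\delta^3$. Let $H$ be a $d$-regular graph of girth greater than $2\rho+2$, which exists by Erdős and Sachs (1963). Taking disjoint copies, we may make its number of edges $K$ arbitrarily large. Below, $o(\cdot)$ refers to $K\to\infty$ with $\delta$ fixed, and is uniform over policies.

There are $K$ signals, with states $y_1,\dots,y_K$. The workers are the triples $(v,\omega,\tau)$, where $v$ is a vertex of $H$, $\omega\in\{0,1\}^K$, and $\tau$ is a bijection from the edges of $H$ to $\{1,\dots,K\}$.

For each edge $uv$ of $H$, join $(u,\omega,\tau)$ to $(v,\omega',\tau)$, where $\omega'$ is $\omega$ with coordinate $\tau(uv)$ flipped. Give this edge the *colour* $\tau(uv)$. The resulting graph $\Gamma$ is $d$-regular. Write $W$ for its number of vertices, $M=Wd/2=K2^KK!$ for its number of edges, and $c(e)$ for the colour of $e$. The reward is
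$$R=\sum_{e=uv\in\Gamma}y_{c(e)}\,x_ux_v .$$

Let $B_e$ be the set of edges of $\Gamma$ with both endpoints within distance $\rho$ of the endpoints of $e$. The construction has three properties.

1. Each colour class is a matching with $M/K$ edges.
2. By the girth condition, $B_e$ projects bijectively onto a tree in $H$. Its edges therefore have distinct colours, and their number $\ell$ depends only on $d$ and $\rho$. Since $\tau$ ranges over all bijections, the colours of $B_e$ form a uniform $\ell$-subset when $e$ is uniform.
3. For $w=(v,\omega,\tau)$, put $\chi_w(y)=\prod_ky_k^{\omega_k}$. Then $\chi_u(y)\chi_v(y)=y_{c(uv)}$ on every edge $uv$ of $\Gamma$.

**A Centralized Policy.** Start from a uniform state. Let the signals guess at random, and let worker $w$ play $\chi_w(y(\lfloor t\rfloor))$ at time $t$. Given the paths of the signals, the workers are independent, with means
$$\delta\int_0^te^{-(t-s)}\chi_w(y(\lfloor s\rfloor))\,\mathrm ds .$$
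Every product of signal values, at any times, has nonnegative mean. We may therefore bound $\mathsf E[y_{c(e)}x_ux_v]$ from below by keeping only $s\ge\lfloor t\rfloor$ in both integrals. By property 3, this gives $\delta^2(1-e^{-t'})^2e^{-t'}$, where $t'=t-\lfloor t\rfloor$. Averaging over $t'$ yields
$$V^*\ge\tfrac13(1-e^{-1})^3\delta^2M\ge\delta^2M/12.\tag{10}$$

**Local Policies: Removing the Workers' Noise.** Fix a local policy, run it in stationarity, and consider time $L$. Let $\xi_w$ be the sign of the last mark of worker $w$. Let $S$ be the set of workers whose last mark lies in $[-\delta,\delta]$. The $\xi_w$ are independent uniform signs, and $S$ contains each worker independently with probability $\delta$.

The difference $z=x-\xi$ takes values in $\{0,\pm2\}$ and vanishes outside $S$. We have
$$R=\sum_{e=uv}y_{c(e)}\xi_u\xi_v+\sum_uz_u\sum_{v\sim u}y_{c(uv)}\xi_v+\sum_{e=uv}y_{c(e)}z_uz_v.\tag{11}$$
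The first sum is at most $\sum_k|\sum_{c(uv)=k}\xi_u\xi_v|$. By property 1, its mean is at most $\sqrt{KM}=o(M)$.

For the second sum, fix $y$. The quantity $\sum_u|\sum_{v\sim u}y_{c(uv)}\xi_v|$ has mean at most $W\sqrt d$, and changes by at most $2d$ when one $\xi_v$ changes. By the bounded differences inequality, its maximum over the $2^K$ values of $y$ has mean at most $W\sqrt d+Cd\sqrt{WK}$. So the second sum has mean at most $C\delta^3M+o(M)$.

**Finite Range of Dependence.** Call $w$ *bad* if it starts a self-avoiding path of $\rho$ workers whose clocks ring at decreasing times in $[0,L]$. This has probability at most $(dL)^\rho/\rho!\le\delta^3$. Set $z_w=0$ for bad $w$. This changes the mean of the last sum in (11) by at most $8\delta^3M$.

Let $\mathcal H$ be generated by the history up to time $0$, together with all clocks and marks of the workers. Let $Y_k$ be the path of signal $k$ on $[0,L]$. If $w$ is not bad, tracing the updates (2) backwards from $(w,L)$ to time $0$ reaches only rings at distance less than $\rho-1$ from $w$. Because the policy is local, $y_{c(e)}z_uz_v$ is then, given $\mathcal H$, a function of $(Y_{c(f)})_{f\in B_e}$.

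**Decorrelating the Signals.** Let $\nu_k$ be the law of a path that starts at $y_k(0)$ and flips at rate $1/2$. Given $\mathcal H$, each signal flips at a rate $(1+s)/2$, where $|s|\le\delta$ and $s$ is determined by the past of the signals. Its relative entropy rate against rate $1/2$ is $\frac12[(1+s)\ln(1+s)-s]\le\delta^2/2$. Thus
$$D_{KL}\big[\operatorname{law}(Y\mid\mathcal H)\,\big\|\,\textstyle\bigotimes_k\nu_k\big]\le\delta^2LK/2 .$$

Reveal the paths $Y_k$ in an independent uniformly random order. Consider the conditional law of the $(j+1)$-st path, given $\mathcal H$, the order and the first $j$ paths. Let $D_j$ be its expected relative entropy with respect to the corresponding $\nu_k$.

By convexity and the symmetry of the order, $D_j$ is nondecreasing in $j$. By the chain rule, $\sum_{j<K}D_j\le\delta^2LK/2$. Hence $D_j\le\delta^2L$ for $j\le K/2$, and there is a $p\le\sqrt K$ with $D_{p+\ell}-D_p=o(1)$.

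Let $\mathcal G$ be generated by $\mathcal H$ and the first $p$ indices and paths. Take a uniform $\ell$-set of the remaining signals. The expected relative entropy of their joint law given $\mathcal G$, with respect to the product of its marginals, is
$$\sum_{j<\ell}(D_{p+j}-D_p)=o(1).$$
A uniform $\ell$-set of all signals avoids the revealed ones with probability $1-o(1)$. By property 2 and Pinsker's inequality, the law of $(Y_{c(f)})_{f\in B_e}$ given $\mathcal G$ is therefore within total variation $o(1)$ of the product of its marginals, in expectation and on average over $e$.

Put $\beta_k=\mathsf E[y_k(L)\mid\mathcal G]$. Under $\nu_k$, the mean at time $L$ has modulus $e^{-L}=\delta$. Pinsker's inequality thus also gives
$$\frac1K\sum_k\mathsf E|\beta_k|\le\frac pK+\delta+\sqrt{2D_p}\le C\delta\sqrt L+o(1).\tag{12}$$

**Comparison with Independent Couplings.** Given $\mathcal G$, assign to each edge $f$ of $\Gamma$ its own independent path, with the conditional law of $Y_{c(f)}$. Write $\tilde y_f$ for its value at time $L$. Compute $\tilde z$ from these paths by the same local functions that give $z$. Then $\tilde z\in\{0,\pm2\}^W$, and $\tilde z$ vanishes outside $S$.

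Each term is bounded by $4$ and depends only on the paths in $B_e$. The total variation bound therefore gives
$$\mathsf E\sum_{e=uv}y_{c(e)}z_uz_v=\mathsf E\sum_{e=uv}\tilde y_e\tilde z_u\tilde z_v+o(M).$$
Let $N_k$ count the edges of colour $k$ with both endpoints in $S$. Then
$$\sum_{e=uv}\tilde y_e\tilde z_u\tilde z_v\le\max_{\zeta\in\{0,\pm2\}^W}\sum_{e=uv}(\tilde y_e-\beta_{c(e)})\zeta_u\zeta_v+4\sum_k|\beta_k|N_k .$$
Given $\mathcal G$, the variables $\tilde y_e-\beta_{c(e)}$ are independent, centred and bounded. By Hoeffding's inequality, the maximum over the $3^W$ vectors $\zeta$ has mean at most $C\sqrt{MW}\le C\delta^3M$.

By property 1, $N_k$ is binomial with parameters $M/K$ and $\delta^2$. So $\sum_k\mathsf E|N_k-\delta^2M/K|\le\sqrt{KM}=o(M)$. Together with $|\beta_k|\le1$ and (12), this gives
$$\mathsf E\sum_k|\beta_k|N_k\le C\delta^3\sqrt L\,M+o(M).$$

Collecting the bounds on (11), we obtain $V_{\rm loc}\le C\delta^3\sqrt L\,M$ for large $K$. Comparison with (10) proves Theorem 3.
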